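# Robustness of policies in constrained Markov decision processes with noisy costs, uniformly in the number of states

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider finite discounted Markov decision processes with $K$ constraints, and ask how far an optimal policy moves when the constraint levels change. Zadorojniy and Shwartz treated the changes that can be met by reweighting actions already in use. We treat all feasible changes. For arbitrary costs, a small enough change can be met by adjusting at most $K$ of the visited states, but no modulus of continuity holds uniformly over models. Our main result gives such a modulus when the cost is random, with a log-Lipschitz density. At any fixed interior level, with high probability, the optimal occupation measure obeys a Hölder bound with exponent $1/2$ against all changes at once. Given the feasibility margin and the range of the cost, the constant depends neither on the number of states nor on the transition probabilities. The exponent is optimal, and so is the dependence on the noise and on the discount factor. At a randomly drawn interior level the bound improves to a Lipschitz bound.

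**Index Terms**

Constrained MDP, Discounted Cost, Robustness, Sensitivity, Smoothed Analysis.

## I. Introduction

In a constrained Markov decision process (MDP) one cost is minimized while $K$ others are held at, or below, prescribed levels $V$ [2]. The levels are typically budgets, such as the power available to a transmitter, and budgets get revised. Following Zadorojniy and Shwartz [1], call an optimal policy robust if the problem with nearby levels $V'$ has an exactly optimal policy close to it.

The main theorem of [1] says that a policy which uses only the actions of an optimal policy is itself optimal, for the levels that it attains. This leaves two questions. The first concerns levels that require new actions: if the optimal policy is deterministic, the theorem yields no other policy. The second is how large the change in the policy is, particularly when there are many states.

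We answer both. For every cost, each small enough feasible change can be met by adjusting at most $K$ visited states (Theorem 6). The constants in this elementary result cannot be uniform, even over models with two states (Example 7). Our main result is that they become uniform for typical costs. Suppose the cost has a log-Lipschitz density of scale $s$, as when Laplace noise is added to an arbitrary cost. Suppose also that all levels within distance $r$ of $V$ are feasible, and let $R$ be the range of the cost over policies. Then with probability at least $1-\delta$, for all feasible $V'$, the occupation measures of any optimal policies for $V$ and $V'$ are within $\ell_1$ distance
$$\frac{8}{1-\beta}\sqrt{\frac{(|U|+2K)\,R\,h}{\delta\, s\, r}}+\frac{2h}{r},\qquad h=\|V'-V\|_1$$
(Theorem 11). Here $\beta$ is the discount factor and $|U|$ is the number of actions. At a randomly drawn interior level $V$ there is a bound linear in $h$, again free of the number of states (Theorem 14). At a fixed level the order $\sqrt{h/s}/(1-\beta)$ cannot be improved (Theorem 15).

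Continuity properties of constrained MDPs are studied in [3], and sensitivity to the levels in [4]. Solutions of a linear program are Lipschitz in the right-hand side [5]; see [6] for the best constant and [7] for related bounds for constrained MDPs. These constants are condition numbers of the particular model, and by Example 7 they are unbounded. Random perturbation of the data is the approach of smoothed analysis [8]. For MDPs it is known to separate the best action from the others by a gap of order $s\delta(1-\beta)/(|X||U|^2)$, where $|X|$ is the number of states [9]; this is applied to constrained MDPs in [10]. Stability under changes of a random cost is studied in [11] for deterministic games, with bounds polynomial in the number of states, and in [12] for 0/1 polytopes. We know of no earlier bound on the movement of exactly optimal constrained policies that is uniform in the number of states.

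Section II sets up the problem and Section III collects the linear programming tools. Section IV contains the results, and Section V concludes.

*Notation:* $\|\cdot\|$ is the $\ell_1$ norm and $\|\cdot\|_2$ the Euclidean norm. We write $a^\pm=\max\{\pm a,0\}$, and $\mathbf 1[\cdot]$ for an indicator. The $k$th unit vector is $\mathbf e_k$.

## II. The Constrained Problem

### A. The Model

The state space $X$ and action space $U$ are finite. Action $u$ moves the process from $y$ to $x$ with probability $P_{yx}(u)$. Policies are stationary, and $\pi(u|x)$ is the probability of action $u$ at $x$. Fix an initial distribution $\sigma$ and $0<\beta<1$. The immediate cost $c$ defines
$$C(\pi)=(1-\beta)E^\pi\sum_{t\ge1}\beta^{t-1}c(X_t,U_t),$$
and immediate costs $d_1,\dots,d_K$ define $D_1,\dots,D_K$ in the same way.

### B. The Constrained Problem

We handle equality and inequality constraints together. Fix $0\le K_0\le K$.

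**COP($V$):** Minimize $C(\pi)$ subject to $D_k(\pi)=V_k$ for $k\le K_0$ and $D_k(\pi)\le V_k$ for $k>K_0$.

Call $V$ *feasible* if some policy meets these constraints, and let $J(V)$ be the optimal value. A policy is *$\varepsilon$-optimal* if it meets the constraints and costs at most $J(V)+\varepsilon$. We say that $V$ has *margin* $r>0$ if every $V'$ with $\|V'-V\|\le r$ is feasible. When all constraints are inequalities, this holds if some policy meets them all with slack $r$. The *range* of the cost is
$$R=\max_\pi C(\pi)-\min_\pi C(\pi).$$

### C. Noisy costs

*Definition 1:* The cost has *noise level* $s>0$ if $c\in\mathbb R^{X\times U}$ is a random vector whose density $p$ satisfies
$$p(c')\ge \exp(-\|c'-c\|/s)\,p(c)\quad\text{for all }c,c'. \tag{1}$$

The cost is drawn once and is known to the controller. The other data of the model are not random. We write $\Pr$ and $\mathbb E$ for probability and expectation over this draw.

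Independence of the coordinates is not required. The basic example, however, is the *Laplace cost* $c=c_0+s\xi$, where $c_0$ is arbitrary and the $\xi(x,u)$ are independent with density $\frac12\exp(-|y|)$. Although the largest entry of $\xi$ grows with $|X|$, its effect on the cost of a policy stays bounded.

*Lemma 2:* For a Laplace cost, let $G$ be the maximum over policies of the discounted cost with immediate cost $|\xi|$. Then $\mathbb EG\le 2\ln(2|U|)/(1-\beta)$.

*Proof:* Let $q_t^\pi$ be the law of $(X_t,U_t)$ under $\pi$, and $\bar q_t$ its law when actions are chosen uniformly. Comparing path probabilities gives $q_t^\pi\le|U|^t\bar q_t$. By Jensen's inequality, for every $\pi$,
$$q_t^\pi\cdot|\xi|\le 2t\ln|U|+2\ln\big(\bar q_t\cdot\exp(|\xi|/2)\big).$$
Since $\mathbb E\exp(|\xi(x,u)|/2)=2$, the last term has expectation at most $2\ln2$. Sum over $t$ with weights $(1-\beta)\beta^{t-1}$. ■

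Thus $R\le1+2sG$ when $0\le c_0\le 1$. Moreover, at every feasible level, a policy that is optimal for $c$ is $2sG$-optimal for $c_0$.

## III. Constrained Optimization and Linear Programming

### A. Occupation measures

The occupation measure of $\pi$ is the probability vector
$$f(\pi;x,u)=(1-\beta)\sum_{t\ge1}\beta^{t-1}P^\pi(X_t=x,U_t=u).$$
It satisfies $C(\pi)=c\cdot f(\pi)$ and $D_k(\pi)=d_k\cdot f(\pi)$. A state is *visited* if it has positive mass.

*Theorem 3 ([2, Theorems 3.2 and 3.3]):* The occupation measures form the polytope $Q$ of vectors $\rho\ge0$ that satisfy the flow equations
$$\sum_u\rho(x,u)-\beta\sum_{y,u}\rho(y,u)P_{yx}(u)=(1-\beta)\sigma(x),\quad x\in X. \tag{2}$$

So COP($V$) amounts to minimizing $c\cdot\rho$ over the polytope $Q_V\subset Q$ cut out by the constraints. For $0\le\alpha\le1$ we have $\alpha Q_V+(1-\alpha)Q_{V'}\subset Q_{\alpha V+(1-\alpha)V'}$. In particular, $J$ is convex.

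We compare policies by
$$\operatorname{dist}(\pi,\pi')=\|f(\pi)-f(\pi')\|.$$
This controls the distance used in [1], with each state weighted by the time spent there. Indeed, if $m,m'$ are the state marginals of $f(\pi),f(\pi')$, then $m(\pi-\pi')=f(\pi)-f(\pi')+(m'-m)\pi'$, so
$$\sum_xm(x)\sum_u|\pi(u|x)-\pi'(u|x)|\le2\operatorname{dist}(\pi,\pi').$$

*Lemma 4:* Let $\Delta$ be the difference of two elements of $Q$, and put $\Delta^\pm(x)=\sum_u\Delta(x,u)^\pm$. Then
$$(1-\beta)\|\Delta\|\le2\sum_x\min\{\Delta^+(x),\Delta^-(x)\}.$$

*Proof:* By (2), $\sum_x|\Delta^+(x)-\Delta^-(x)|\le\beta\|\Delta\|$. Subtract this from $\sum_x(\Delta^+(x)+\Delta^-(x))=\|\Delta\|$. ■

### B. Bases and reduced costs

Fix a feasible $V$. Add a slack variable of cost zero for each inequality, and delete redundant equality constraints. The flow equations are linearly independent and are all kept. The problem becomes
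$$\text{minimize }\bar c\cdot z\quad\text{subject to }Az=b,\ z\ge0,$$
where $z$ consists of $\rho$ and the slacks, and $A$ has full row rank and at most $|X|+K$ rows.

A *basis* $B$ is a set of columns for which $A_B$ is invertible. Let $\rho^B$ be the $\rho$-part of its basic solution, and let $v^B=\bar c-\bar c_BA_B^{-1}A$ be its vector of reduced costs. At an optimal basis these are the Karush-Kuhn-Tucker multipliers on which [1] relies. Every feasible $z$ satisfies
$$c\cdot(\rho-\rho^B)=v^B\cdot z. \tag{3}$$

The program may be degenerate. We select bases by the usual device of perturbing $b$.

*Lemma 5:* There is a family $\mathcal B$ of bases, not depending on $c$, such that:

(i) each $B\in\mathcal B$ satisfies $A_B^{-1}b\ge0$ and contains a pair $(x,u)$ for every state $x$;

(ii) the sets $\Omega_B=\{c: v^B_j>0\text{ for all }j\notin B\}$, $B\in\mathcal B$, are disjoint and cover $\mathbb R^{X\times U}$ up to a null set.

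*Proof:* Consider the open cone of vectors $z>0$ for which the flow components of $Az$ are positive. It is not empty: take the occupation measure of the uniform policy from a uniform initial state, with any positive slacks. Choose $z^0$ in this cone and put $b^0=b+Az^0$. By avoiding finitely many hyperplanes we ensure that no coordinate of any $A_B^{-1}b^0$ vanishes. By taking $z^0$ small we ensure that $A_B^{-1}b^0>0$ implies $A_B^{-1}b\ge0$. Let $\mathcal B=\{B:A_B^{-1}b^0>0\}$.

The flow components of $b^0$ are positive, so every nonnegative solution of $Az=b^0$ has mass at every state. This proves (i).

The program with right-hand side $b^0$ has a nonempty bounded feasible set. Hence for each $c$ some $B\in\mathcal B$ has $v^B\ge0$. For $j\notin B$, $v_j^B$ is the inner product of $\bar c$ with a fixed nonzero vector in the kernel of $A$. The $\rho$-part of that vector is nonzero, since the slack columns are independent. So $v_j^B$ vanishes only on a hyperplane of costs, and the $\Omega_B$ cover almost every $c$. If $c\in\Omega_B$, the perturbed program has a unique optimum, whose support is $B$. The sets are therefore disjoint. ■

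## IV. Robustness Analysis

We first determine what holds for every cost. We then prove the uniform bounds for noisy costs, and end with a matching example.

### A. Arbitrary costs

Theorem 8 of [1] states, for equality constraints, that if $\pi$ is optimal and $\pi'(u|x)=0$ whenever $\pi(u|x)=0$, then $\pi'$ is optimal for the levels $D_k(\pi')$. The next result reaches all nearby feasible levels, including those that need new actions.

We use the following fact [5, Theorem 2.4]. For a linear program with fixed matrix and objective there is a constant $L_0$ such that, if the program is solvable for right-hand sides $b$ and $b'$, each optimal solution for $b$ lies within $L_0\|b-b'\|$ of an optimal solution for $b'$.

*Theorem 6:* Let $c$ be arbitrary and let $\pi$ be optimal for COP($V$). There are $h_0>0$ and $L<\infty$, depending on the model and on $\pi$, with the following property. For every feasible $V'$ with $\|V'-V\|\le h_0$, some optimal policy $\pi'$ for COP($V'$) differs from $\pi$ in at most $K$ of the states visited by $\pi$, and satisfies $\operatorname{dist}(\pi,\pi')\le L\|V'-V\|$.

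*Proof:* Add to each state an action $\circ$ whose transition probabilities and costs are the averages of the original ones under $\pi$. A policy of the enlarged model becomes a policy of the original model if we draw from $\pi$ whenever $\circ$ is chosen. This preserves $C$ and the $D_k$, and does not increase distances between occupation measures. So we may work in the enlarged model, with $\pi$ the policy that always chooses $\circ$.

Put $h=\|V'-V\|$, and let $\ell(\rho)$ be the mass that $\rho$ gives to actions other than $\circ$. Some optimal solution for $V'$ has $\ell\le L_0h$. The optimal set is a face of $Q_{V'}$ and $\ell$ is linear, so the same holds for some optimal vertex $\rho'$. The vector $\rho'-f(\pi)$ can be negative only at the action $\circ$. Lemma 4 therefore gives
$$\|\rho'-f(\pi)\|\le2L_0h/(1-\beta).$$
For small $h$, then, $\rho'(x,\circ)>0$ at every state visited by $\pi$.

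Suppose $\rho'$ visits $n$ states. The flow equations of the other states involve no coordinate in its support. If that support had more than $n+K$ elements, it would carry a nonzero vector annihilated by all flow rows and all $d_k$, and $\rho'$ would not be a vertex. So $\rho'$ uses several actions in at most $K$ states. At every other state visited by $\pi$ it uses only $\circ$. ■

*Example 7:* Take two absorbing states of initial probability $1/2$, one equality constraint, and $0<h\le1$. The three actions have $(d,c)=(-2,2),(0,0),(2,2)$ at the first state, and $(d,c)=(0,0),(2h,0),(0,2)$ at the second. The level $V=0$ has margin $1$, and $R=2$. At each of the levels $0$ and $h$, exactly one policy attains the optimal cost $0$. These two policies are deterministic and differ at the second state. Their distance is $1$, however small $h$ is.

### B. Noisy costs: a uniform Hölder bound

Example 7 shows that a uniform bound needs a hypothesis on the cost. From now on the cost has noise level $s$, and
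$$\Gamma=\frac{32(|U|+2K)}{s(1-\beta)^2}.$$

We shall show that the cost grows quadratically, in the $\ell_1$ norm, away from the optimum. A policy can depart from the optimum at the few states with several basic actions, or at the many states with only one. The next two lemmas handle these cases. The first adapts the injection in Ta-Shma's proof of the isolation lemma [13]; translations of log-Lipschitz densities are also used in [11].

*Lemma 8:* Let $V$ be feasible and $a>0$. With probability at least $\exp(-a/s)$ there is $\rho^*\in Q_V$ such that
$$c\cdot(\rho-\rho^*)\ge\tfrac a2\|\rho-\rho^*\|_2^2\quad\text{for all }\rho\in Q_V.$$

*Proof:* For a vertex $\nu$ of $Q_V$, let $Y_\nu$ be the set of $y$ for which $\nu$ is the only vertex minimizing $y\cdot\rho-\frac a2\|\rho\|_2^2$. These sets partition $\mathbb R^{X\times U}$ up to a null set. The function is concave in $\rho$, so $\nu$ minimizes it over all of $Q_V$. Hence for $y\in Y_\nu$, $c=y-a\nu$ and $\rho\in Q_V$,
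$$c\cdot(\rho-\nu)\ge\tfrac a2\big(\|\rho\|_2^2-\|\nu\|_2^2\big)-a\nu\cdot(\rho-\nu)=\tfrac a2\|\rho-\nu\|_2^2.$$
In particular $\nu$ is the unique optimum for $c$, so the translates $Y_\nu-a\nu$ are disjoint. Since $\|\nu\|=1$, (1) shows that their union has probability
$$\sum_\nu\int_{Y_\nu}p(y-a\nu)\,dy\ge\exp(-a/s).\qquad■$$

A direct passage from $\|\cdot\|_2$ to $\|\cdot\|$ would lose a factor $\sqrt{|X||U|}$. To avoid this we show that little time is spent in states where a nonbasic action is nearly optimal. Conditions of this kind appear as assumptions in [14]. For $c\in\Omega_B$, $B\in\mathcal B$, put
$$m(x)=\sum_u\rho^B(x,u),\qquad\gamma(x)=\min\{v^B(x,u):(x,u)\notin B\},$$
where the minimum of the empty set is $\infty$.

*Lemma 9:* Let $V$ be feasible and $\kappa>0$. With probability at least $1-|U|/(s\kappa)$,
$$\sum_xm(x)\mathbf 1[\gamma(x)\le\eta]\le\kappa\eta\quad\text{for all }\eta>0. \tag{4}$$

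*Proof:* We may assume $s\kappa>|U|$. Condition on $c\in\Omega_B$ and on the costs of the pairs in $B$. This fixes $m$, the vector $\bar c_BA_B^{-1}A$, and the reduced costs of the slacks. The vector $v=(v^B(x,u))_{(x,u)\notin B}$ is then a translate of the remaining costs, conditioned to be positive.

By (1), the density of $v$ times $\exp(\|v\|/s)$ is nondecreasing in each coordinate. Thus $v$ has a nondecreasing likelihood ratio with respect to independent exponential variables of mean $s$. Failure of (4) is a decreasing event in $v$. Harris's inequality [15] states that under a product measure a nondecreasing and a nonincreasing function have nonpositive covariance. It therefore suffices to bound the failure probability for independent exponentials.

In that case the $\gamma(x)$ are independent and exponential, with rates at most $|U|/s$. So there are independent uniform variables $W_x$ on $(0,1)$ with $W_x\le|U|\gamma(x)/s$. As in Daniels' inequality for empirical distributions [16], consider
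$$M_\theta=\theta^{-1}\sum_xm(x)\mathbf 1[W_x\le\theta].$$
As $\theta$ decreases from $1$ to $0$, this is a nonnegative martingale with mean one. If (4) fails, then $\sup_{0<\theta\le 1} M_\theta>s\kappa/|U|$. Doob's maximal inequality completes the proof. ■

*Theorem 10:* Let the cost have noise level $s$, let $V$ be feasible, and let $0<\delta<1$. With probability at least $1-\delta$, the optimal occupation measure $\rho^*$ is unique and
$$\|\rho-\rho^*\|^2\le\frac\Gamma\delta\;c\cdot(\rho-\rho^*)\quad\text{for all }\rho\in Q_V. \tag{5}$$
This includes the case $K=0$.

*Proof:* Apply Lemma 8 with $a=s\delta/2$ and Lemma 9 with $\kappa=2|U|/(s\delta)$. With probability at least $1-\delta$ both conclusions hold, and $c\in\Omega_B$ for some $B\in\mathcal B$. By (3), the unique optimum is $\rho^*=\rho^B$.

Fix $\rho\in Q_V$ and put
$$\Delta=\rho-\rho^*,\qquad g=c\cdot\Delta,\qquad w(x)=\min\{\Delta^+(x),\Delta^-(x)\}.$$
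Note that $\Delta$ can be negative only on $B$. Let $S$ be the set of states with two or more pairs in $B$. By Lemma 5(i) and $|B|\le|X|+K$, these states have at most $2K$ pairs in $B$ altogether. Hence
$$\sum_{x\in S}w(x)\le\sqrt{2K}\,\|\Delta\|_2\le2\sqrt{2Kg/(s\delta)}. \tag{6}$$

Now let $x\notin S$ and $w(x)>0$. Then $\Delta$ is negative at the single basic pair of $x$, so
$$w(x)\le m(x),\qquad w(x)\le\sum_{u:(x,u)\notin B}\rho(x,u).$$
Put $\bar w=\sum_{x\notin S}w(x)$. Using (3) with the second bound, and then (4) with the first, we get
$$g\ge\sum_{x\notin S}w(x)\gamma(x)=\int_0^\infty\sum_{x\notin S}w(x)\mathbf 1[\gamma(x)>\eta]\,d\eta\ge\int_0^\infty(\bar w-\kappa\eta)^+d\eta=\frac{\bar w^2}{2\kappa}.$$
Thus $\bar w\le2\sqrt{|U|g/(s\delta)}$. Together with (6) and Lemma 4, this gives
$$(1-\beta)\|\Delta\|\le4\big(\sqrt{|U|}+\sqrt{2K}\big)\sqrt{g/(s\delta)}.$$
Squaring yields (5). ■

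We can now prove the main result.

*Theorem 11:* Let the cost have noise level $s$, let $V$ be a fixed level with margin $r$, and let $0<\delta<1$. With probability at least $1-\delta$ the following holds for all feasible $V'$ and all $\varepsilon\ge0$. If $\pi$ is optimal for COP($V$), $\pi'$ is $\varepsilon$-optimal for COP($V'$), and $h=\|V'-V\|$, then
$$\operatorname{dist}(\pi,\pi')\le\sqrt{\frac\Gamma\delta\Big(\frac{2Rh}r+\varepsilon\Big)}+\frac{2h}r.$$

*Remark 12:* The new level $V'$ may be chosen after the cost is seen. There is no assumption of irreducibility or nondegeneracy, and $\sigma$ may vanish at some states. Some normalization such as the margin is needed, since scaling the $d_k$ and the levels by a common factor changes $h$ but not the policies.

*Proof:* Assume (5). If $h=0$ the claim is immediate, and if $h\ge r$ it holds because distances are at most $2$. Otherwise, the levels $V^\pm=V\pm r(V'-V)/h$ are feasible. Convexity of $J$ between $V$ and $V^+$ gives $J(V')\le J(V)+Rh/r$.

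Take any $\rho^-\in Q_{V^-}$ and put
$$\hat\rho=\frac{r f(\pi')+h\rho^-}{r+h}\in Q_V.$$
Then $\|\hat\rho-f(\pi')\|\le2h/r$, and
$$c\cdot\hat\rho\le C(\pi')+Rh/r\le J(V)+2Rh/r+\varepsilon.$$
Apply (5) to $\hat\rho$ and use the triangle inequality. ■

### C. A Lipschitz bound at most levels

We first bound the mean square speed of the optimal solution as one level varies. Charging the edges of a parametric path to rare events is an idea from shadow-vertex analysis [8], [17].

*Lemma 13:* Suppose $V(t)=V(0)+t\mathbf e_k$ is feasible for $|t|\le3r$, and let $R_0>0$. Almost surely there is a continuous piecewise linear path $\rho(t)$, $|t|\le2r$, of optimal occupation measures for the levels $V(t)$, and
$$\mathbb E\Big[\mathbf 1[R\le R_0]\int_{-2r}^{2r}\|\dot\rho(t)\|^2dt\Big]\le\frac{\Gamma R_0}r.$$

*Proof:* Let $Q'$ be the feasible polytope with the $k$th constraint deleted. Almost surely its vertices have distinct costs. Then $c+\lambda d_k$ has a unique minimizer on $Q'$ for all but finitely many $\lambda$. Let $\lambda_1<\dots<\lambda_n$ be the values at which the minimizer changes, from $\nu_{i-1}$ to $\nu_i$ at $\lambda_i$. With $\Delta_i=\nu_{i-1}-\nu_i$ and $\tau_i=d_k\cdot\Delta_i$, we have
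$$(c+\lambda d_k)\cdot\Delta_i=(\lambda-\lambda_i)\tau_i,\qquad\tau_i>0. \tag{7}$$

Parametrize the polygonal line $\nu_0,\dots,\nu_n$ by $d_k\cdot\rho$, which runs from its maximum on $Q'$ to its minimum. Points of the $i$th segment minimize $c+\lambda_id_k$. For an equality constraint they are thus optimal at their own level, and this defines the path. For an inequality constraint, keep the segments with $\lambda_i>0$ and stay at the minimizer of $c$ for all larger levels.

On the $i$th segment the convex function $J(V(t))$ has slope $-\lambda_i$. Its oscillation on $[-3r,3r]$ is at most $R$, so its slopes on $(-2r,2r)$ are at most $R/r$ in absolute value. The $i$th segment contributes at most $\omega_i=\|\Delta_i\|^2/\tau_i$ to the integral. With $\Lambda=R_0/r$, it is therefore enough to show that
$$\mathbb E\sum_{|\lambda_i|\le\Lambda}\omega_i\le\Gamma\Lambda. \tag{8}$$

Fix $\Lambda'>\Lambda$. Let $F_\delta$ be the set of $\lambda\in[-\Lambda',\Lambda']$ for which the conclusion of Theorem 10 fails for $Q'$ and the cost $c+\lambda d_k$. For each $\lambda$ this cost has noise level $s$. So the Lebesgue measure of $F_\delta$ satisfies $\mathbb E|F_\delta|\le2\Lambda'\delta$.

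On the other hand, fix $c$, let $\delta$ be small, and suppose $0<|\lambda-\lambda_i|<\delta\omega_i/\Gamma$. One of $\nu_{i-1},\nu_i$ is then optimal, and by (7) the other violates (5). For small $\delta$ these intervals are disjoint, and those with $|\lambda_i|\le\Lambda$ lie in $[-\Lambda',\Lambda']$. Hence
$$\frac2\Gamma\sum_{|\lambda_i|\le\Lambda}\omega_i\le\liminf_{\delta\to0}\frac{|F_\delta|}\delta.$$
Apply Fatou's lemma and let $\Lambda'\downarrow\Lambda$ to obtain (8). ■

*Theorem 14:* Let the cost have noise level $s$, and suppose every level in $V^0+[-3r,3r]^K$ is feasible. Draw $V$ uniformly from $V^0+[-r,r]^K$, independently of $c$. Let $R_0>0$ and $0<\delta<1$. With probability at least $1-3\delta-\Pr(R>R_0)$, the following holds for all $V'$ with $\|V'-V\|\le r$. If $\pi$ and $\pi'$ are optimal for COP($V$) and COP($V'$), then
$$\operatorname{dist}(\pi,\pi')\le\frac{3\sqrt{K\Gamma R_0}}{\delta r}\,\|V'-V\|.$$

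*Proof:* We use the Hardy-Littlewood maximal inequality on the line: for a finite measure $\mu$, the points lying in some nondegenerate interval $I$ with $\mu(I)>a|I|$ form a set of measure at most $2\mu(\mathbb R)/a$.

For each $k$, consider the line through $V$ in direction $\mathbf e_k$, with $t=0$ where its $k$th coordinate is $V_k^0$. Given $c$ and the other coordinates of $V$, the position of $V$ on this line is uniform on $[-r,r]$. We apply the maximal inequality to two measures on $(-2r,2r)$. The first is $\|\dot\rho(t)\|^2dt$ from Lemma 13. The second is the second derivative of $J$ along the line, whose mass is at most $2R/r$. The respective thresholds are
$$a_1=\frac{K\Gamma R_0}{\delta r^2},\qquad a_2=\frac{2KR_0}{\delta r^2}.$$
In each of these $2K$ applications, the probability that $R\le R_0$ and $V$ is exceptional is at most $\delta/K$.

So, with the stated probability, $V$ is never exceptional and (5) holds at $V$. All $K$ paths then pass through $\rho^*$. For $0<h\le r$ and each $k$, the Cauchy-Schwarz inequality shows that the points of the $k$th path at levels $V\pm h\mathbf e_k$ are within $\sqrt{a_1}\,h$ of $\rho^*$. Integrating the second derivative gives
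$$J(V+h\mathbf e_k)+J(V-h\mathbf e_k)-2J(V)\le\int_0^h2a_2\eta\,d\eta=a_2h^2. \tag{9}$$

Now let $h=\|V'-V\|$. Write $V'-V=\sum_k\alpha_ky_k$, where $y_k=\pm h\mathbf e_k$ and $\alpha$ is a probability vector. Let $\rho_k$ be the point of the $k$th path at level $V-y_k$, and put $\bar\rho=\sum_k\alpha_k\rho_k$. Then $\bar\rho\in Q_{2V-V'}$ and $\|\bar\rho-\rho^*\|\le\sqrt{a_1}\,h$.

The midpoint $\hat\rho=(f(\pi')+\bar\rho)/2$ lies in $Q_V$. By convexity of $J$ and (9),
$$c\cdot\hat\rho\le\tfrac12\sum_k\alpha_k\big(J(V+y_k)+J(V-y_k)\big)\le J(V)+a_2h^2/2.$$
Finally, (5) gives
$$\|f(\pi')-\rho^*\|\le2\|\hat\rho-\rho^*\|+\|\bar\rho-\rho^*\|\le\big(\sqrt{2\Gamma a_2/\delta}+\sqrt{a_1}\big)h\le\frac{3\sqrt{K\Gamma R_0}}{\delta r}h.\qquad■$$

### D. Sharpness

The next result shows that Theorem 11 has the right order in $h$, $s$ and $1-\beta$ simultaneously.

*Theorem 15:* Let $1/2\le\beta<1$, $0<s\le1/20$ and $0<h\le s(1-\beta)^2/50$. There is a model with two actions, one equality constraint and a Laplace cost of noise level $s$, and there are levels $V,V'$ of margin $1/5$ with $|V-V'|=h$, for which the following holds. With probability at least $0.9$ we have $R\le1$, and all optimal policies $\pi,\pi'$ for these levels satisfy
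$$\operatorname{dist}(\pi,\pi')\ge\frac1{20(1-\beta)}\sqrt{\frac hs}.$$

*Proof:* Let $U=\{0,1\}$ and $T=\lfloor1/(1-\beta)\rfloor$. Then $T\ge\frac{2}{3(1-\beta)}$ and $1/4\le\beta^T\le0.52$. We choose $0<\eta\le s(1-\beta)$ below, and then let $N\to\infty$.

Two absorbing states $x_\pm$ have initial probability $1/4$ each, with $c_0(x_\pm,u)=u$ and $d(x_\pm,u)=\pm u$. The remaining states form a tree. Its states at depth $t\le T+1$ are the sequences $(i_1,u_1,\dots,u_{t-1},i_t)$ with $i_j\in\{1,\dots,N\}$ and $u_j\in U$. The remaining initial mass $1/2$ is uniform on depth one. At depth $t\le T$, action $u$ has $d=\eta u$, and it appends $u$ and a uniform index to the state. States at depth $T+1$ are absorbing, with $d=0$. Throughout the tree $c_0=0$. All levels in $[-1/4,1/4]$ are feasible.

For $\lambda\in\{0,1/2\}$, let $\pi_\lambda$ choose at each state the action that minimizes $c+\lambda d$. The variables $\zeta(x)=\xi(x,0)-\xi(x,1)$ have density $\frac14(1+|y|)\exp(-|y|)$ and variance $4$. At depths up to $T$, $\pi_\lambda$ chooses action $1$ with probability $p_\lambda=\Pr(\zeta>\lambda\eta/s)$. So at such a state the two policies disagree with probability $q=p_0-p_{1/2}$, and
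$$\frac\eta{10s}\le q\le\frac\eta{8s}.$$

Put $V_\lambda=\frac12(1-\beta^T)\eta p_\lambda$. Both levels have margin $1/5$. Their difference $\frac12(1-\beta^T)\eta q$ is continuous in $\eta$, vanishes at $\eta=0$, and exceeds $s(1-\beta)^2/50$ at $\eta=s(1-\beta)$. Choose $\eta$ so that it equals $h$. Then
$$h\le5sq^2,\qquad qT\le1/8. \tag{10}$$

Below, $o(1)$ means convergence to zero in probability as $N\to\infty$. Let $Y(x)$ be a fixed square-integrable function of the noise at $x$. Given a start in the tree, $X_t$ is uniform within a block of $N$ siblings, for $t\le T+1$. Under any policy, the probability of a block is at most $2^T$ times its probability under uniform actions. Therefore
$$\mathbb E\sup_\pi\big|E^\pi[Y(X_t)\mid\text{tree}]-\mathbb EY\big|\le2^T\sqrt{\operatorname{Var}Y/N}. \tag{11}$$

Apply (11) at each depth to $Y(x)=\min_u(c+\lambda d)(x,u)$. The discounted sum of these minima is the same for all policies up to $o(1)$. It is a lower bound on $C+\lambda D$, with equality for $\pi_\lambda$. So $\pi_\lambda$ is $o(1)$-optimal at its own level $D(\pi_\lambda)$.

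By Chebyshev's inequality, the event that $s|\zeta(x_\pm)|<1/2$ at both states has probability at least $0.92$. On this event both policies choose action $0$ at $x_\pm$, and (11) with $Y(x)=d(x,\pi_\lambda(x))$ gives $D(\pi_\lambda)=V_\lambda+o(1)$. On the same event, (11) applied to $\max_uc(x,u)$ and $\min_uc(x,u)$ gives $R\le3/4+s+o(1)$. The bound in Theorem 11 does not depend on $N$. It follows that on this event all optimal policies for $V_\lambda$ are within distance $o(1)$ of $\pi_\lambda$.

It remains to compare $\pi_0$ and $\pi_{1/2}$. Under either policy, an index sequence $(i_1,\dots,i_{T+1})$ leads to a single leaf, of mass $\frac12\beta^TN^{-T-1}$. Let $F$ be the fraction of sequences for which the two leaves differ. Then $\operatorname{dist}(\pi_0,\pi_{1/2})\ge\beta^TF$.

The noise at successive states of a path is independent, so $\mathbb EF=1-(1-q)^T\ge\frac{15}{16}qT$. Sequences with different $i_1$ give independent events, so $\operatorname{Var}F\le1/N$. By (10),
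$$\operatorname{dist}(\pi_0,\pi_{1/2})\ge\frac{5q}{32(1-\beta)}-o(1)\ge\frac{\sqrt5}{32(1-\beta)}\sqrt{\frac hs}-o(1).$$
Since $\sqrt5/32>1/20$, a large enough $N$ proves the claim with $V=V_0$ and $V'=V_{1/2}$. ■

## V. Conclusions

For arbitrary costs, every small enough feasible change in the constraints can be met by adjusting at most $K$ visited states, but the adjustment admits no uniform bound. When the cost has a log-Lipschitz density, optimal policies are robust with high probability, with constants that, given the margin and the range of the cost, do not depend on the number of states. The bound is Hölder at each fixed interior level and Lipschitz at most interior levels.

The Hölder bound is sharp in the size of the change, the noise level and the discount factor. We have not determined the best dependence on $K$ and $|U|$, nor the best constant in Theorem 14.
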